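\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{First Hitting Times of Threshold Exceedances: a Short Proof of the Geometric Approximation and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markovich (2017) gave a geometric approximation of the probability that a stationary mixing sequence with a positive extremal index first exceeds its $(1-\rho_n)$-quantile, $\rho_n\sim\tau/n$, at time $j$. It was deduced from a limit theorem for inter-cluster sizes. We prove it in three elementary steps, without that theorem and without blocking. Only one of the two original mixing conditions is used. If that condition holds for $j>j_0$, then the absolute error is $o(\rho_n)$ uniformly in $j>j_0$, and the relative error tends to zero uniformly in $j_0<j\le Cn$ for every constant $C$. The original statement puts no upper bound on $j$, and read literally it is false: $1$-dependent examples show that $Cn$ cannot be replaced by any sequence of larger order. We also give a condition on the maxima under which no upper bound is needed. It is necessary when the hitting times are almost surely finite.

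\medskip\noindent
\textbf{Keywords:} first hitting time; exceedance over threshold; extremal index; geometric distribution; local limit theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a stationary sequence $\{X_n\}_{n\ge1}$ whose terms have distribution function $F$. Write $M_k=\max\{X_1,\dots,X_k\}$ and $M_{1,k}=\max\{X_2,\dots,X_k\}$, with $M_0=M_{1,1}=-\infty$. The subject of this paper is the first hitting time $T^*(u)=\inf\{j\ge1:X_j>u\}$ of a high threshold $u$. Its distribution is
\begin{equation}\label{eq:hit}
P\{T^*(u)=j\}=P\{M_{j-1}\le u\}-P\{M_j\le u\},\qquad j\ge1 .
\end{equation}
A related quantity is the inter-cluster size $T_1(u)$, for which
\[
P\{T_1(u)=j\}=P\{M_{1,j}\le u,\ X_{j+1}>u\mid X_1>u\}.
\]
The first hitting time measures, for example, how long a random walk on a network needs to find a node of large degree; see \cite{markovich17} for this and other applications. Clustering of the exceedances delays the first hit, and the delay is governed by the extremal index, \cite{leadbetter83}.

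\begin{definition}\label{def:ei}
A number $\theta\in[0,1]$ is the extremal index of $\{X_n\}$ if to every $t\in(0,\infty)$ there correspond levels $v_k=v_k(t)$ with
\begin{equation}\label{eq:ei}
k(1-F(v_k))\to t,\qquad P\{M_k\le v_k\}\to e^{-\theta t},\qquad k\to\infty .
\end{equation}
\end{definition}

As in \cite{markovich17}, the thresholds are quantiles $x_{\rho_n}$ such that
\begin{equation}\label{eq:rho}
P\{X_1>x_{\rho_n}\}=\rho_n,\qquad n\rho_n\to\tau\in(0,\infty).
\end{equation}
Dependence is measured by the coefficient of \cite{ferro},
\begin{equation}\label{eq:alpha}
\alpha_{l,q}(u)=\max_{1\le k\le l-q}\ \sup|P(B\mid A)-P(B)|,\qquad 1\le q<l .
\end{equation}
Here $A$ runs over the events of positive probability determined by $\{X_i>u\}$, $1\le i\le k$, and $B$ over the events determined by $\{X_i>u\}$, $k+q\le i\le l$. We write $\alpha_{l,q}$ for $\alpha_{l,q}(x_{\rho_n})$.

The hypotheses of \cite{markovich17} involve integers $1=k_0^*\le k_1^*\le\dots\le k_5^*=j$ with $k^*_{i-1}=o(k^*_i)$ and gaps $q_i^*=o(k_i^*-k_{i-1}^*)$, which may depend on $n$ and $j$. It is assumed that for each $\varepsilon>0$ there are $n_\varepsilon$ and $j_0$ such that
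\begin{gather}
\max\{\alpha_{k_4^*,q_1^*},\ \alpha_{k_3^*,q_2^*},\ \alpha_{k_3^*-k_2^*,q_3^*},\ \alpha_{j+1-k_2^*,q_4^*},\ \alpha_{j+1-k_1^*,q_5^*}\}<\varepsilon,\label{eq:mix1}\\
\alpha_{j+1,k_4^*-k_1^*}<\varepsilon\rho_n\label{eq:mix2}
\end{gather}
whenever $n>n_\varepsilon$ and $j>j_0$. The main result of that paper, its Theorem~2, asserts for such $n$ and $j$ that
\begin{equation}\label{eq:main}
\left|\frac{P\{T^*(x_{\rho_n})=j\}}{\psi_{j-1}(n)}-1\right|<\varepsilon,
\qquad
\psi_{j-1}(n)=\frac{\theta^2\rho_n^2(1-\rho_n)^{\theta(j-1)}}{1-(1-\rho_n)^\theta}.
\end{equation}
The formula makes sense only for $\theta>0$, which we assume throughout.

The original proof sums a corresponding approximation of $P\{T_1(x_{\rho_n})=i\}$ over $i\ge j$. The real work lies in that approximation, which is quoted from \cite{markovich14,markovich16}. It requires the five-block partition above, the decoupling of three partial maxima by \eqref{eq:mix1} and \eqref{eq:mix2}, and results of \cite{obrien}. The closest later work known to us is \cite{auer}. Their Theorem~1.1 shows, for ergodic systems and without mixing, that an exponential limit law of the hitting time implies its local version as long as $j\rho_n$ stays away from $0$ and $\infty$. It does not cover the times $j_0<j=o(n)$ in \eqref{eq:main}.

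Our proof compares $P\{T^*=j\}$ with the geometric probabilities directly. By the definition of $\theta$, the errors have a small sum over every interval of values of $j$. By \eqref{eq:mix2}, neighbouring errors differ by at most $2\rho_n^2$. Hence every single error is small. No blocks are formed, the asymptotics of $T_1$ are not needed, and \eqref{eq:mix1} is not used.

Each ingredient has a history. The comparison of two levels in the first step is standard, see Chapter~3 of \cite{leadbetter83}. The identity in the second step goes back to \cite{kac} and also appears in \cite{markovich17}. The third step is a discrete Landau inequality. Such inequalities were applied to local limit theorems by \cite{rollin}, who trace the approach to McDonald. What we add is the observation that \eqref{eq:mix2}, applied to one pair of exceedances, gives the smoothness which this approach needs.

One qualification is unavoidable. If $j$ may be arbitrarily large compared with the sample size $n$, then \eqref{eq:main} is false under the stated hypotheses. We prove it for $j_0<j\le Cn$, with $C$ arbitrary and $n$ large, and show that the hypotheses imply it on no range of larger order.

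Section~\ref{sec:main} contains the main theorem. Section~\ref{sec:large} describes when the upper bound on $j$ can be dropped. The examples, including the counterexample, are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{Distribution of the first hitting time}\label{sec:main}

Put $\eta_n=1-(1-\rho_n)^\theta$. Then
\begin{equation}\label{eq:eta}
\eta_n\le\rho_n,\qquad \eta_n\sim\theta\rho_n,\qquad
\psi_{j-1}(n)=(\theta\rho_n/\eta_n)^2\,\eta_n(1-\eta_n)^{j-1}.
\end{equation}
Thus $\psi_{j-1}(n)$ is a geometric probability, up to a factor which tends to $1$ and does not depend on $j$. The Kolmogorov distance between $T^*(x_{\rho_n})$ and this geometric law is
\[
\delta_n=\sup_{k\ge0}\left|P\{M_k\le x_{\rho_n}\}-(1-\eta_n)^k\right| .
\]

\begin{theorem}\label{thm:main}
Suppose that $\{X_n\}$ is stationary with extremal index $\theta\in(0,1]$ and that \eqref{eq:rho} holds. Suppose also that for all large $n$ and all $j>j_0$
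\begin{equation}\label{eq:weak}
\alpha_{j+1,q}\le\rho_n\qquad\text{for some } q=q(n,j)\in\{1,\dots,j\},
\end{equation}
where $j_0\ge0$ may depend on $n$. Then $\delta_n\to0$, and for all large $n$ and all $j>j_0$
\begin{equation}\label{eq:abs}
\left|P\{T^*(x_{\rho_n})=j\}-\eta_n(1-\eta_n)^{j-1}\right|\le3\rho_n\sqrt{\delta_n}.
\end{equation}
Consequently, for any $\varepsilon>0$ and $C>0$ there is $n_{\varepsilon,C}$ such that \eqref{eq:main} holds for all $n>n_{\varepsilon,C}$ and $j_0<j\le Cn$.
\end{theorem}

Condition \eqref{eq:mix2} for a single $\varepsilon\le1$ gives \eqref{eq:weak}, with $q=k_4^*-k_1^*$ and the same $j_0$. The theorem therefore applies to every process covered by Theorem~2 of \cite{markovich17}.

\begin{remark}
The proof uses \eqref{eq:weak} only through the bound $P\{X_1>x_{\rho_n},\,X_{j+1}>x_{\rho_n}\}\le2\rho_n^2$ for $j>j_0$, which may be assumed in its place.
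\end{remark}

\section{Distribution at times beyond the sample size}\label{sec:large}

The extremal index describes $P\{M_k\le x_{\rho_n}\}$ with a small relative error for $k=O(n)$. To have \eqref{eq:main} for unbounded $j/n$, one needs the same accuracy for all $k$:
\begin{equation}\label{eq:tail}
\sup_{k\ge0}\left|\frac{P\{M_k\le x_{\rho_n}\}}{(1-\rho_n)^{\theta k}}-1\right|\to0,\qquad n\to\infty .
\end{equation}

\begin{proposition}\label{prop:large}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If \eqref{eq:tail} holds, then for each $\varepsilon>0$ inequality \eqref{eq:main} holds for all large $n$ and all $j>j_0$.
\item[(b)] Conversely, let the times $T^*(x_{\rho_n})$ be almost surely finite. If for each $\varepsilon>0$ there are $n_\varepsilon$ and $j_\varepsilon$ such that \eqref{eq:main} holds for all $n>n_\varepsilon$ and $j>j_\varepsilon$, then \eqref{eq:tail} holds.
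\end{enumerate}
\end{proposition}

The hitting times of an ergodic sequence are almost surely finite. So, among ergodic sequences satisfying the original hypotheses, part (a) gives the unrestricted form of \eqref{eq:main} in every case in which it is true.

\section{Examples}\label{sec:ex}

In this section $\{Z_t\}$ are independent, with $P\{Z_t\le x\}=e^{-1/x}$ for $x>0$.

\subsection{MM process}

Take the moving maxima $X_t=\max_{0\le i\le r}w_iZ_{t-i}$, where $w_0\ge\dots\ge w_r\ge0$ and $\sum_iw_i=1$. For $k\ge1$ the maximum $M_k$ is the largest of $w_rZ_{1-r},\dots,w_1Z_0$ and $w_0Z_1,\dots,w_0Z_k$. Hence
\[
P\{M_k\le x_{\rho_n}\}=(1-\rho_n)^{1+w_0(k-1)},
\]
so that $\theta=w_0$ and \eqref{eq:tail} holds. The process is $r$-dependent, which gives \eqref{eq:weak} with $j_0=r$ and $q=j$. Thus \eqref{eq:main} is valid for all large $n$ and all $j>r$, in agreement with the exact distribution found in \cite{markovich17}.

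\subsection{Perturbed MM process}

A slight change of the process destroys \eqref{eq:tail}. Let $d:\mathbb R\to(0,\infty)$ be continuous and non-decreasing, with $d(x)=o(x)$ as $x\to\infty$. Let $f$ be the inverse of $x\mapsto x+d(x)$, and set
\begin{equation}\label{eq:pert}
X_t=\max\{Z_t,\ f(Z_{t-1})\}.
\end{equation}
The simplest case, $d\equiv1$, is $X_t=\max\{Z_t,\ Z_{t-1}-1\}$.

\begin{proposition}\label{prop:counter}
The process \eqref{eq:pert} is stationary with extremal index $1/2$. With $x_{\rho_n}=n$ it satisfies \eqref{eq:rho}, \eqref{eq:mix1} and \eqref{eq:mix2}, and
\begin{equation}\label{eq:ratio}
\frac{P\{T^*(x_{\rho_n})=j\}}{\psi_{j-1}(n)}
=c_n\exp\left(-\frac{(j-1)\,d(n)}{2n(n+d(n))}\right),\qquad j\ge2,
\end{equation}
where $c_n$ does not depend on $j$ and $c_n\to1$. In particular, for each fixed $n$ the ratio tends to $0$ as $j\to\infty$. Moreover, for any positive integers $J_n$ with $J_n/n\to\infty$, one can choose $d$ so that the ratio at $j=J_n$ tends to $0$ as $n\to\infty$.
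\end{proposition}

The range $j\le Cn$ in Theorem~\ref{thm:main} is therefore the best possible, even for $1$-dependent processes.

\begin{remark}
For this process $P\{T_1(x_{\rho_n})=j\}$, $j\ge2$, decays at the same geometric rate as $P\{T^*(x_{\rho_n})=j\}$, by the identity \eqref{eq:kac} below. So the approximation of $T_1$, as quoted in Theorem~1 of \cite{markovich17}, needs an upper bound on $j$ as well. Also, \eqref{eq:mix1} and \eqref{eq:mix2} hold here for every $n$ and $\varepsilon$ with one and the same $j_0$. Hence the sample size from which \eqref{eq:main} is valid cannot be read off from the mixing conditions alone.
\end{remark}

\section{Conclusions}\label{sec:concl}

For a stationary sequence with a positive extremal index, the approximation \eqref{eq:main} on $j_0<j\le Cn$ follows from a bound on the probability of two exceedances more than $j_0$ steps apart. The same argument bounds the absolute error for all $j>j_0$. A small relative error at all later times does not follow even from $1$-dependence, but it does follow once \eqref{eq:tail} is added. We have not examined the further statements of \cite{markovich17} on the expectation and on the second hitting time.

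\section{Appendix}

We drop the index $n$ from $\rho_n$, $\eta_n$, $\delta_n$ and write $u=x_{\rho_n}$, $G(k)=P\{M_k\le u\}$ and $p_j=P\{T^*(u)=j\}$. Limits are taken as $n\to\infty$ unless stated otherwise.

\subsection{Proof of Theorem \ref{thm:main}}

Let $g_j=\eta(1-\eta)^{j-1}$ and $e_j=p_j-g_j$.

\medskip\noindent
\emph{Step 1: $\delta\to0$.} Fix $t>0$, put $k=\lfloor t/\rho\rfloor\to\infty$, and take $v_k=v_k(t)$ from Definition~\ref{def:ei}. If exactly one of the events $\{M_k\le u\}$ and $\{M_k\le v_k\}$ occurs, then one of $X_1,\dots,X_k$ exceeds the lower level but not the higher one. Hence
\[
|G(k)-P\{M_k\le v_k\}|\le|k\rho-k(1-F(v_k))|\to0 .
\]
By \eqref{eq:ei}, $G(\lfloor t/\rho\rfloor)\to e^{-\theta t}$. Clearly $(1-\eta)^{\lfloor t/\rho\rfloor}\to e^{-\theta t}$ too. Both are non-increasing functions of $t$ with values in $[0,1]$, and their limit decreases continuously from $1$ to $0$. Such convergence is uniform in $t>0$ (P\'olya's theorem), so $\delta\to0$.

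\medskip\noindent
\emph{Step 2: neighbouring errors are close.} A shift by one step gives $p_j=P\{M_{1,j}\le u,\ X_{j+1}>u\}$. Subtracting $p_{j+1}$, we get
\begin{equation}\label{eq:kac}
p_j-p_{j+1}=P\{X_1>u,\ M_{1,j}\le u,\ X_{j+1}>u\}\ge0,\qquad j\ge1 .
\end{equation}
Let $n$ be large and $j>j_0$. Since $q\le j$ in \eqref{eq:weak}, we may take $k=1$, $A=\{X_1>u\}$ and $B=\{X_{j+1}>u\}$ in \eqref{eq:alpha}. Then
\[
0\le p_j-p_{j+1}\le P(A\cap B)\le\rho(\rho+\alpha_{j+1,q})\le2\rho^2 .
\]
Also $0\le g_j-g_{j+1}\le\eta^2\le\rho^2$. Hence $|e_j-e_{j+1}|\le2\rho^2$ for all $j>j_0$.

\medskip\noindent
\emph{Step 3: averaging.} By \eqref{eq:hit}, $e_j=D(j-1)-D(j)$, where $D(k)=G(k)-(1-\eta)^k$ and $|D(k)|\le\delta$. So any sum of consecutive errors is at most $2\delta$ in absolute value. For $j>j_0$ and $m\ge1$, Step~2 now gives
\[
m|e_j|\le\Big|\sum_{i=0}^{m-1}e_{j+i}\Big|+\sum_{i=0}^{m-1}|e_j-e_{j+i}|\le2\delta+m(m-1)\rho^2 .
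\]
Dividing by $m=\lfloor\sqrt\delta/\rho\rfloor+1$ yields $|e_j|\le3\rho\sqrt\delta$, which is \eqref{eq:abs}.

For $j\le Cn$ we have $g_j/\rho\ge(\eta/\rho)(1-\rho)^{\theta Cn}\to\theta e^{-\theta\tau C}>0$. Thus $p_j/g_j\to1$ uniformly in $j_0<j\le Cn$, and \eqref{eq:main} follows from \eqref{eq:eta}. \qed

\subsection{Proof of Proposition \ref{prop:large}}

(a) We use the familiar comparison of the slope of a convex function with its chords; for convexity arguments on hitting times see \cite{haydn}, and compare \cite{auer}. Choose $h>0$ so small that $(1-e^{-h})/h$ and $(e^h-1)/h$ are within $\varepsilon/2$ of $1$. Put $m=\lceil h/\eta\rceil$. Then $m\eta\to h$, $(1-\eta)^m\to e^{-h}$ and $m=O(n)$, so Theorem~\ref{thm:main} covers $j_0<j\le m$.

By \eqref{eq:kac} the sequence $p_j$ is non-increasing. Hence, for $j>m$,
\[
\frac{G(j)-G(j+m)}{m}\le p_j\le\frac{G(j-m)-G(j)}{m}.
\]
Divide by $\eta(1-\eta)^j$. By \eqref{eq:tail}, $G(k)/(1-\eta)^k\to1$ uniformly in $k$. The two bounds therefore tend to $(1-e^{-h})/h$ and $(e^h-1)/h$, uniformly in $j>m$. By \eqref{eq:eta}, the ratio of $\psi_{j-1}(n)$ to $\eta(1-\eta)^j$ does not depend on $j$ and tends to $1$. This proves \eqref{eq:main} for all large $n$ and all $j>m$.

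\medskip\noindent
(b) Since $T^*(u)$ is almost surely finite, $G(k)=\sum_{j>k}p_j$. For $n>n_\varepsilon$ and $k\ge j_\varepsilon$, summing the bounds on $p_j$ from \eqref{eq:main} places $G(k)/(1-\eta)^k$ between $(1-\varepsilon)(\theta\rho/\eta)^2$ and $(1+\varepsilon)(\theta\rho/\eta)^2$. For $k<j_\varepsilon$, both $G(k)$ and $(1-\eta)^k$ lie in $[1-j_\varepsilon\rho,1]$. The upper limit of the supremum in \eqref{eq:tail} is thus at most $\varepsilon$, and $\varepsilon$ is arbitrary. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

The process is stationary and $1$-dependent, so $\alpha_{l,q}=0$ for $q\ge2$ at every threshold. Take $k_i^*=\lfloor j^{i/5}\rfloor$ and $q_i^*=2$. Then all coefficients in \eqref{eq:mix1} and \eqref{eq:mix2} vanish once $j$ exceeds an absolute constant.

For $x>0$ put $a=e^{-1/x}$ and $b=P\{f(Z_0)\le x\}=e^{-1/(x+d(x))}$. Since $f(z)<z$, we have $M_k=\max\{f(Z_0),Z_1,\dots,Z_k\}$, and therefore
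\[
P\{M_k\le x\}=ba^k,\qquad k\ge1 .
\]
In particular, $1-F(x)=1-ab\sim2/x$ as $x\to\infty$. The levels $v_k=2k/t$ then satisfy \eqref{eq:ei} with $\theta=1/2$, and $x_{\rho_n}=n$ satisfies \eqref{eq:rho} with $\tau=2$.

Now let $x=n$. For $j\ge2$,
\[
p_j=b(1-a)a^{j-1},\qquad \psi_{j-1}(n)=\frac{\rho^2}{4\eta}\,(ab)^{(j-1)/2}.
\]
Their ratio is $c_n(a/b)^{(j-1)/2}$ with $c_n=4\eta b(1-a)/\rho^2$, which is \eqref{eq:ratio}. We have $c_n\to1$ because $\eta\sim1/n$, $1-a\sim1/n$, $\rho\sim2/n$ and $b\to1$.

Finally, given $J_n$, put $d(n)=\max_{1\le k\le n}k\sqrt{k/J_k}$. Extend $d$ linearly between consecutive integers and as a constant on $(-\infty,1]$. This function is positive, continuous and non-decreasing, and $d(x)=o(x)$ because $k/J_k\to0$. At $j=J_n$ the fraction in the exponent of \eqref{eq:ratio} is asymptotically equal to
\[
\frac{J_n\,d(n)}{2n^2}\ge\frac12\sqrt{\frac{J_n}{n}}\to\infty ,
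\]
so the ratio tends to $0$. \qed

\end{document}
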